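# Endogenous Exit and the Limits of Testing Gibrat's Law in the Gaussian Dynamic Panel Data Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barbosa and Moreira (2017) condition on the first observation of a Gaussian dynamic panel because the way firms enter is unknown. We ask what can be learned when the way they leave is also unknown. Survival may depend arbitrarily on the fixed effect and past outcomes, but not on future shocks. We find the sharp threshold for testing Gibrat's law, a unit root with a common drift. Take $N$ i.i.d. firms, a fixed number $T\ge2$ of transitions, and attrition at most $q\le1/2$. Let $\lambda=-\log(1-q)/(T-1)$ be the corresponding exit rate. For $c>1$, a Kolmogorov–Smirnov test detects every model with $|1-\rho|\ge c\lambda\log\log N/\log N$ as $N\to\infty$. For $c<1$, some mean-reverting model at that distance escapes every test.

Neither stationary initial conditions nor selection on observables restores a polynomial rate. We also characterize the identified set. The structural parameters are point identified if survival is known to be nondecreasing in the fixed effect. Without that restriction, for $\rho\le1$ bounded away from $-1$, the largest width of the set has order $q/(T\sqrt{1+T(1-\rho)})$, up to a factor $\log(e/q)$.

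## 1 Introduction

Barbosa and Moreira (2017) study the Gaussian dynamic panel model with fixed effects, building on Lancaster (2002) and Moreira (2009). Their leading example is data on firms. Little is known about how a firm reaches its first recorded size, so they recommend conditioning on it. Their panel is balanced, however, and firms also leave. Mansfield (1962) already suspected that exit distorts the evidence on Gibrat's law, and Evans (1987) and Hall (1987) responded with parametric selection equations. A fixed-effects approach should leave the exit rule as free as the initial condition.

We work out the consequences of doing so, keeping normal homoskedastic errors. In a balanced short panel, likelihood methods resolve departures from a random walk of order $N^{-1/4}$; see Kruiniger (2013, 2025) and Ahn and Thomas (2023). We show that when a fraction $q\le1/2$ of firms may exit, the smallest uniformly detectable departure for fixed $T$ is
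$$|1-\rho|=(1+o(1))\,\lambda\,\frac{\log\log N}{\log N},$$
where $\lambda$ is the exit rate per period. Any fixed amount of attrition thus turns a polynomial gain from pooling firms into a logarithmic one. We also determine when the structural parameters are identified and how far identification can fail.

Earlier work on short dynamic panels restricts selection. Kyriazidou (2001) excludes the lagged outcome from the selection equation. Sasaki (2015) obtains nonparametric identification with a Markov exit rule, rank conditions, and either six periods or a proxy. Closest to our assumptions are Bonhomme, Dano, and Graham (2026), who characterize the moment conditions that survive unrestricted feedback and heterogeneity, and Czarnowske and Stammann (2026), who treat long unbalanced panels in which selection responds to past outcomes. To our knowledge, neither the threshold nor the identified set of this model appears in that literature.

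Several of our tools are borrowed. Describing an identified set by domination of measures follows Horowitz and Manski (1995); Okubo (2026, Section 4) discusses such conditions, and the role of tails, for attrition with refreshment samples. Theorem 2 is an identification-at-infinity argument in the sense of Chamberlain (1986). Lower bounds by moment matching come from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011), and Wu and Yang (2020) use Gauss quadrature for normal mixtures. Theorem 4(B) adapts a device of Robins and Ritov (1997).

Section 2 sets out the model and its identified set. Section 3 gives the threshold. Section 4 examines stationarity and selection on observables. Section 5 measures the identified set, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model and the Identified Set

Firms are i.i.d., and we drop their index. Log size follows
$$y_{t+1}=\rho y_t+\eta+u_t,\qquad t=1,\dots,T,\tag{1}$$
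where $T\ge2$ and $\rho\in\mathbb R$. The errors are i.i.d. $N(0,\sigma^2)$, with $\sigma^2>0$, and are independent of $(\eta,y_1)$. The distribution of $(\eta,y_1)$ is unrestricted.

Write $y^t=(y_1,\dots,y_t)$. The values $y_1$ and $y_2$ are always recorded. For $t=2,\dots,T$, a firm whose $y_t$ has been recorded stays for one more period with probability $s_t(\eta,y^t)$, independently of future errors. The functions $s_t$ are unknown and unrestricted.

Let $\tau\in\{1,\dots,T\}$ be the number of recorded transitions. The data are $(\tau,y^{\tau+1})$, and the *attrition* is $P(\tau<T)$. We let (1) continue unobserved after exit. A *model* is a choice of $(\rho,\sigma^2)$, a distribution for $(\eta,y_1)$, and functions $s_t$. The *identified set* consists of the pairs $(\rho,\sigma^2)$ of all models that generate a given distribution of the data.

The data determine the density $f_t(\cdot\mid y^t)$ of $y_{t+1}$ given $y^t$ and $\tau\ge t$. They also determine $\bar s_{t+1}(y^{t+1})=P(\tau>t\mid y^{t+1},\tau\ge t)$. Let $\phi_v$ be the $N(0,v)$ density.

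**Lemma 1:** The pair $(\rho,\sigma^2)$ is in the identified set if and only if the following hold for almost every history.

(A) For $t\le T$, there is a probability measure $\pi_t(\cdot\mid y^t)$, necessarily unique, such that
$$f_t(y\mid y^t)=\int\phi_{\sigma^2}(y-\rho y_t-\eta)\,\pi_t(d\eta\mid y^t).$$

(B) For $t<T$,
$$\bar s_{t+1}(y^{t+1})\,\pi_{t+1}(d\eta\mid y^{t+1})\le\frac{\phi_{\sigma^2}(y_{t+1}-\rho y_t-\eta)}{f_t(y_{t+1}\mid y^t)}\,\pi_t(d\eta\mid y^t).\tag{2}$$

Each candidate parameter implies, by deconvolution, a distribution of effects among the survivors at each date. Inequality (2) requires this distribution to be obtainable from the previous one by updating and then removing firms. Requiring that better firms be at least as likely to survive leaves a single candidate.

**Theorem 2:** Suppose two models generate the same distribution of the data, with $P(\tau\ge2)>0$. If $s_2(\eta,y^2)$ is nondecreasing in $\eta$ in both, then they have the same $(\rho,\sigma^2)$.

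Three waves therefore suffice, for any $\rho$ and any initial condition. The next two sections show how little precision may accompany identification.

## 3 The Threshold for Testing Gibrat's Law

The null hypothesis is
$$H_0:\quad\rho=1\ \text{ and }\ \eta\text{ is the same for all firms}.$$
The drift, $\sigma^2$, the distribution of $y_1$, and the exit rule are nuisance parameters.

Let $x_t=y_{t+1}-y_t$. Under $H_0$, the next growth rate of a surviving firm has the same normal distribution after every history. We measure departures from this property by
$$
\begin{aligned}
S(P)=\inf_{m\in\mathbb R,\,s>0}\ \max_{t<T}\ \sup_{x,y}\Big\{&\big|P(\tau\ge t,\,x_t\le x)-P(\tau\ge t)\,\Phi(\tfrac{x-m}{s})\big|\\
&+\big|P(\tau>t,\,x_t\le x,\,x_{t+1}\le y)-P(\tau>t,\,x_t\le x)\,\Phi(\tfrac{y-m}{s})\big|\Big\}.
\end{aligned}
$$
Let $P_N$ be the empirical distribution, and define
$$\lambda=\frac{-\log(1-q)}{T-1},\qquad \ell=\frac{\log N}{\log\log N}.$$

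**Theorem 3:** Fix $q\in(0,1/2]$ and let $N\to\infty$.

(A) Let $T$ be fixed and $c>1$. Consider the test that rejects when $S(P_N)>N^{-1/2}\log N$. Its rejection probability tends to zero uniformly over $H_0$. It tends to one uniformly over models with attrition at most $q$ and $|1-\rho|\ge c\lambda/\ell$.

(B) Let $T$ be fixed, $c<1$, and $0<1-\rho_N\le c\lambda/\ell$. There are a sequence of null models and a sequence of models with coefficient $\rho_N$, both eventually with attrition at most $q$, such that the total variation distance between the two distributions of the sample tends to zero.

(C) If $T$ varies with $N$ and $T\le N^\gamma$ for some $\gamma>0$, the conclusion of (B) holds for $c<1/(1+2\gamma)$.

Parts (A) and (B) determine the threshold, including its constant. The test attains it without knowing $q$. Part (C) shows that the gain from pooling is at most logarithmic in long panels as well.

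To see where the threshold comes from, put $a=1-\rho$ and let $\beta_t=\eta-ay_t$ be the firm's expected growth. Then
$$x_t=\beta_t+u_t,\qquad \beta_{t+1}=\beta_t-ax_t=\rho\beta_t-au_t.\tag{3}$$
Suppose that $\beta_t\sim N(0,a)$ and $\sigma^2=1-a$. Then $x_t$ is standard normal, and $\beta_{t+1}$ is $N(0,a-a^2)$ and independent of $x_t$. Only the lost variance $a^2$ reveals mean reversion, which explains the rate $N^{-1/4}$ in balanced panels.

Survival proportional to $\exp(\beta_{t+1}^2/2\rho)$ would restore that variance exactly, but this function is unbounded. However, $N$ firms reveal only about $\ell$ moments of $\beta_t$, and these can be matched by a distribution with $\beta_t^2/2$ at most about $a\ell$. An exit rate just above $a\ell$ is therefore enough to hide mean reversion. Part (A) shows that no combination of initial conditions and exit rule does so with a lower rate.

## 4 Initial Conditions and Selection on Observables

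Barbosa and Moreira (2017) weigh the robustness of conditioning against the precision gained from assuming stationarity, as in Blundell and Bond (1998). Another common assumption is that exit depends only on recorded outcomes. Neither assumption alone restores a polynomial rate.

**Theorem 4:** Fix $T\ge2$ and $q\in(0,1/2]$.

(A) There is $c>0$ such that, if $0<1-\rho_N\le c/\log N$, the conclusion of Theorem 3(B) holds with alternatives that satisfy
$$y_1\mid\eta\sim N\Big(\frac{\eta}{1-\rho_N},\frac{\sigma^2}{1-\rho_N^2}\Big).$$

(B) Let $\rho_N$ be as in Theorem 3(B). For any sequence of tests, there are null models and models with coefficient $\rho_N$ such that power exceeds the null rejection probability by at most $o(1)$. In both, attrition is eventually at most $q$ and no $s_t$ depends on $\eta$.

The models in part (B) are point identified by Theorem 2. The difficulty is that an unrestricted initial observation can encode the fixed effect in a way that the sample is too small to decode.

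## 5 The Size of the Identified Set

We now allow any $\rho\in[\rho_-,1]$, for a fixed $\rho_-\in(-1,0]$. Define $K(\rho)=1+T(1-\rho)$.

**Theorem 5:** There are constants $c,C>0$, depending only on $\rho_-$, such that the following hold for all $T\ge2$ and $q\in(0,1/2]$.

(A) For each $\rho_0\in[\rho_-,1]$, some distribution of the data with attrition at most $q$ has an identified set that contains $(\rho_0+\delta,1+\delta)$ for all
$$|\delta|\le\frac{cq}{T\sqrt{K(\rho_0)}}.$$

(B) If $\rho,\rho'\in[\rho_-,1]$ are compatible with the same distribution of the data, with attrition at most $q$, then
$$|\rho'-\rho|\le\frac{Cq\log(e/q)}{T\sqrt{K(\rho)}}.$$
The logarithm can be omitted if $K(\rho)\ge C$.

Identification is weakest near the unit root. Part (A) with $\rho_0=1$ also complements Theorem 3. If the null allows firm-specific drifts, mean reversion of order $q/T$ can be invisible at every sample size.

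## 6 Conclusion

Unknown entry can be handled by conditioning on the first observation, but unknown exit imposes a loss that no method avoids. In short Gaussian panels with attrition up to one half, mean reversion is uniformly detectable above $\lambda\log\log N/\log N$ and not below it. A test with a better guarantee must restrict the model further.

Our lower bounds use least favorable exit rules, which are not derived from a firm's optimization problem. They carry over to any larger class of error distributions, whereas our upper bounds use normality. We have not determined the threshold for growing $T$ or for $q>1/2$, nor whether the logarithm in Theorem 5(B) is needed.

## Appendix: Proofs

Throughout, $Z$ is an independent standard normal variable. The Hermite polynomials are $He_j(x)=E(x+\mathrm iZ)^j$, and $h_j=He_j/\sqrt{j!}$. The positive constants $C$ and $c_0$ may change from line to line. We use the identity
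$$\phi_g(\beta)\,\phi_{1-g}(x-\beta)=\phi_1(x)\,\phi_{g(1-g)}(\beta-gx),\qquad 0<g<1.\tag{4}$$

### Proof of Lemma 1

In any model, let $\pi_t$ be the distribution of $\eta$ given $y^t$ and $\tau\ge t$. Then (A) holds, and uniqueness follows from characteristic functions. The right side of (2) is the distribution of $\eta$ given $y^{t+1}$ and $\tau\ge t$. The left side is that measure multiplied by $s_{t+1}\le1$.

Conversely, draw $y_1$ from its observed distribution and $\eta$ from $\pi_1$. Let $s_{t+1}$ be the Radon–Nikodym derivative of the left side of (2) with respect to the right side. By induction, the survivors' effects have distributions $\pi_t$, so the model reproduces every $f_t$ and $\bar s_{t+1}$. ∎

### Two equivalent models

Suppose two models generate the same data. Label and scale them so that $\sigma^2=1$ and $\sigma'^2=1-g$ with $0\le g<1$. Put $\delta=\rho'-\rho$. For $t<T$, define
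$$M(z)=E[e^{z\eta}\mid y^{t+1},\tau\ge t],\qquad M_+(z)=E[e^{z\eta}1\{\tau>t\}\mid y^{t+1},\tau\ge t],$$
and define $M'$ and $M'_+$ in the same way in the second model. These functions are entire because of the normal factor in (2). With $\varepsilon_t=y_{t+1}-\rho y_t$, we have
$$
\begin{aligned}
M'(z)&=M((1-g)z)\exp\{z(g\varepsilon_t-\delta y_t)+g(1-g)z^2/2\},\\
M'_+(z)&=M_+(z)\exp\{-z\delta y_{t+1}+gz^2/2\}.
\end{aligned}\tag{5}
$$

Indeed, Lemma 1(A) gives $\pi'_t=\pi_t*N(-\delta y_t,g)$. Applied at date $t+1$, this is the second line. For the first, split $u_t$ into independent parts $v\sim N(0,g)$ and $u'_t\sim N(0,1-g)$. Then $\eta'=\eta-\delta y_t+v$ and $u'_t$ generate the same $y_{t+1}$ under the second model. Given $\eta$ and $y^{t+1}$, the variable $v$ is $N(g(\varepsilon_t-\eta),g(1-g))$, which yields the first line.

### Proof of Theorem 2

Take $t=1$ and a history at which (5) holds, $\bar s_2>0$, and $x_1\ne0$. Such histories have positive probability. For real $z\ge0$, both $e^{z\eta}$ and $s_2$ are nondecreasing in $\eta$. Hence $\bar s_2M\le M_+\le M$, and the same holds in the second model. By (5),
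$$\log M(z)-\log M((1-g)z)+g^2z^2/2-z(g\varepsilon_1+\delta x_1)$$
is bounded on $z\ge0$. By convexity, the difference of logarithms is at least $gzE[\eta\mid y^2]$. The quadratic term therefore forces $g=0$. The expression then equals $-z\delta x_1$, so $\delta=0$. ∎

### Proof of Theorem 3(A)

The events in $S$ form a Vapnik–Chervonenkis class, so $S(P_N)-S(P)=O_p(N^{-1/2})$ uniformly in $P$. Under $H_0$, $S(P)=0$. It thus suffices to prove that any sequence of models with attrition at most $q$ and $S(P)\le2N^{-1/2}\log N$ satisfies
$$\limsup|a|\ell\le\lambda.$$
We pass to subsequences freely.

*Step 1: Reduction to one date.* Some $t<T$ has $P(\tau>t\mid\tau\ge t)\ge e^{-\lambda}\ge1/2$. Condition on $\tau\ge t$, an event of probability at least $1/2$. Take $(m,s)$ that nearly attain the infimum in $S(P)$.

Let $X,Y,B,B^+$ denote $x_t,x_{t+1},\beta_t,\beta_{t+1}$, each centered at $m$ and divided by $s$. Put $D=1\{\tau>t\}$, $d=am/s$, and $g=1-\sigma^2/s^2$. By (3),
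$$X=B+U,\qquad B^+=B-aX-d,\qquad Y=B^++U^+.$$
Here $U$ and $U^+$ are $N(0,1-g)$, $U$ is independent of $B$, and $U^+$ is independent of $(B,U,D)$. With $\epsilon=CN^{-1/2}\log N$, for all $x$ and $y$,
$$
\begin{gathered}
|P(X\le x)-\Phi(x)|\le\epsilon,\\
|P(D=1,X\le x,Y\le y)-P(D=1,X\le x)\Phi(y)|\le\epsilon.
\end{gathered}\tag{6}
$$

Let $R=\sqrt{\log N}$. By symmetry of $U$, $P(|B|>R)\le2P(|X|>R)=O(\epsilon)$. We may therefore also condition on $|B|\le R$. This preserves the independence relations, preserves (6) with a larger constant, and leaves $ED\ge e^{-\lambda}-o(1)$.

Since $X$ is asymptotically standard normal, there are $c_0$ and $C$ such that, for large $N$ and all real $l_0,l_1$,
$$P\big(D=1,\ |X|\le C,\ |l_1X+l_0|\ge c_0(|l_1|+|l_0|)\big)\ge1/4.\tag{7}$$
The density of $X$ is at most $(2\pi(1-g))^{-1/2}$, so $g$ is bounded. On $\{D=1\}$, the variable $(1-a)X-d=Y+U-U^+$ is bounded in probability. By (7), $a$ and $d$ are bounded. In particular, $|X|+|Y|\le C(R+|U|+|U^+|)$.

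*Step 2: Moments.* For $i+j\le\ell$,
$$|EX^j-EZ^j|\le\epsilon(CR)^j,\qquad |E[DX^i(Y^j-EZ^j)]|\le\epsilon(CR)^{i+j}.$$
On $[-CR,CR]^2$, this follows from (6) and integration by parts. The complement has probability at most $N^{-2}$ for large $C$. Its contribution is bounded by Cauchy–Schwarz, since moments of order $2n\le2\ell$ are at most $(CR)^{2n}$.

The polynomial $p_j(x)=E(x+\mathrm i\sqrt{1-g}\,Z)^j$ satisfies $Ep_j(b+U)=b^j$ for every $b$. Also $Ep_j(Z)=m_j$, where $m_j=g^{j/2}EZ^j$ for even $j$ and $m_j=0$ for odd $j$. Expanding $p_j$ and using $j\le R^2$ gives
$$|EB^j-m_j|\le\epsilon(CR)^j,\qquad |E[DX^i((B^+)^j-m_j)]|\le\epsilon(CR)^{i+j}.\tag{8}$$

*Step 3: Second moments.* We have
$$B-gX=(1-g)B-gU=B^++(a-g)X+d.$$
Apply (8) to the inequalities $EB^2\ge0$ and $E[D(B-gX)^2]\le E(B-gX)^2$. This gives $g\ge-O(\epsilon R^2)$ and
$$g\,ED+E\big[D((a-g)X+d)^2\big]\le g(1-g)+O(\epsilon R^2).$$
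By (7), $(a-g)^2+d^2\le C(|g|+\epsilon R^2)$. If $g\le\ell^{-3}$, then $a\ell\to0$ and we are done.

Assume from now on that $g>\ell^{-3}$. Dividing the last display by $g$ shows that $1-g\ge1/2-o(1)$, and that
$$L(x)=\frac{(a-g)x+d}{\sqrt g}$$
has bounded coefficients.

*Step 4: A polynomial of high degree.* Let $g\ell\to G\in[0,\infty]$. Take $\kappa=1/4$ if $G=0$, and any $\kappa\in(0,1)$ otherwise. Put $k=\lfloor\kappa\ell/2\rfloor$. Since $\ell^\ell\le N$, we have $g^{-k}\le N^{3/8}$ in the first case and $g^{-k}\le N^{\kappa/2+o(1)}$ in the second.

Let $r=\lfloor\sqrt k\rfloor$ and $Q=r^{-1/2}\sum_{j=k-r+1}^kh_j$. Then $EQ(Z)^2=1$. The recurrence $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives
$$\mu:=E[ZQ(Z)^2]=\frac2r\sum_{j=k-r+2}^k\sqrt j=(2+o(1))\sqrt k.$$

Put $V=(B-gX)/\sqrt{g(1-g)}$. For any fixed nonnegative polynomial $w$ and either sign,
$$E[Dw(X)Q(\pm V)^2]\le E[w(X)Q(\pm V)^2].\tag{9}$$
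Expand the left side in $(B^+,X)$ and the right side in $(B,U)$. We use (8) to replace $B^+$ and $B$, respectively, by an independent $N(0,g)$ variable.

To bound the error, let $\|F\|$ be the sum of the absolute coefficients of a polynomial $F$, with weight $(CR)^n$ on monomials of degree $n$. This norm is submultiplicative, and the error for $F$ is at most $\epsilon\|F\|$. In either pair of variables, $\|V\|\le CR/\sqrt g$. Hence $\|h_j(\pm V)\|\le(CR/\sqrt g)^j/\sqrt{j!}$, and this bound increases in $j\le k$. The error is therefore at most
$$\epsilon\,\|w(X)\|\,k\,\frac{(CR^2/g)^k}{k!}\le\epsilon\,g^{-k}(C\log\log N)^kN^{o(1)}=o(1).$$

After the replacement on the right side, $V$ and $X$ are independent standard normals, so that side equals $Ew(Z)$. On the left side, $V$ becomes $(Z+L(X))/\sqrt{1-g}$. Given $X$, its density relative to $\phi_1$ at $v$ is
$$\sqrt{1-g}\,\exp\{gv^2/2+\sqrt{1-g}\,L(X)v-L(X)^2/2\}.$$
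Apply Jensen's inequality under the probability density $Q(\pm v)^2\phi_1(v)$, which has mean $\pm\mu$. Then (9) yields
$$\sqrt{1-g}\;E\Big[Dw(X)\exp\big\{g\mu^2/2\pm\sqrt{1-g}\,\mu L(X)-L(X)^2/2\big\}\Big]\le Ew(Z)+o(1).\tag{10}$$

*Step 5: The constant.* Take $w=1$ in (10), add the two signs, and use (7). It follows that $g\mu^2$ and the coefficients of $\mu L$ are bounded. Thus $G<\infty$ and $|a-g|+|d|=O(\sqrt{g/\ell})$. If $G=0$, then again $a\ell\to0$.

Otherwise, we may assume that $a\ell\to A$ and that $d\ell$ converges. Then
$$g\mu^2/2\to\kappa G,\qquad \mu L(x)\to\sqrt\kappa\,(bx+b_0),\qquad b=(A-G)\sqrt{2/G},$$
for some $b_0$. We may also assume that the measures $P(D=1,X\in\cdot)$ converge weakly to a measure $\nu\le N(0,1)$, whose mass is at least $e^{-\lambda}$. By Fatou's lemma, (10) gives
$$\int w(x)\,e^{\kappa G\pm\sqrt\kappa(bx+b_0)}\,\nu(dx)\le Ew(Z).$$

Both measures in this inequality have exponential moments, so polynomials are dense in $L^2$ of their sum. Taking $w$ to be a square, we can therefore extend the inequality to indicator functions. Hence
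$$\nu(dx)\le e^{-\kappa G-\sqrt\kappa|bx+b_0|}\,\phi_1(x)\,dx.$$
Integrate, let $\kappa\uparrow1$, and note that $|bZ+b_0|$ is stochastically at least $|bZ|$. With $\psi(z)=-\log Ee^{-z|Z|}$, we obtain
$$G+\psi(|b|)\le\lambda\le\log2.$$

The function $\psi$ is increasing and concave, with $\psi(0)=0$. Moreover, $Ee^{-1.1|Z|}=2e^{0.605}\Phi(-1.1)<0.497$, so $\psi(1.1)>\log2$. Thus $|b|<1.1$. By concavity and $G\le\log2$,
$$\psi(|b|)\ge\frac{\log2}{1.1}|b|\ge\sqrt{\frac{\log2}{2}}\,|b|\ge|A-G|.$$
Therefore $|A|\le G+|A-G|\le\lambda$. ∎

### Proof of Theorem 3(B) and (C)

Part (B) follows from (C) by taking $\gamma$ small. Choose $\kappa>1+2\gamma$ and $c'$ with $c\kappa<c'<1$. Put $k=\lceil\kappa\ell/2\rceil$, $\lambda'=c'\lambda$, $\rho=\rho_N$, and $a=1-\rho$. Here $\lambda$ has order $1/T$, so $aT=O(1/\ell)$. The constants below do not depend on $T$.

*The two models.* The null model has $y_1=\eta=0$, $\sigma^2=1$, and $s_t=e^{-\lambda'}$. Its attrition is $1-(1-q)^{c'}<q$.

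Let $\xi$ have the $k$-point Gauss quadrature distribution for $N(0,1)$. Its moments through order $2k-1$ equal those of $Z$. Its support is the set of zeros of $He_k$, which lies in $[-2\sqrt k,2\sqrt k]$. The alternative has $y_1=0$, $\eta=\sqrt a\,\xi$, $\sigma^2=\rho$, and $s_t=\min\{1,r(\beta_t)\}$, where
$$r(\beta)=e^{-\lambda'}\frac{\phi_a(\beta)}{\phi_{a\rho}(\beta)}=e^{-\lambda'}\sqrt\rho\,e^{\beta^2/(2\rho)}.$$

Let $p_n^0$ and $p_n$ be the densities of $(x_1,\dots,x_n)$ on $\{\tau\ge n\}$ under the null and the alternative. Let $\tilde p_n$ be the expression for $p_n$ with $r$ in place of $\min\{1,r\}$.

*The cap is negligible.* By (3), $|\beta_t|\le|\beta_1|+W$, where $W=a\max_{t\le T}|\sum_{j\le t}\rho^{-j}u_j|$. The Gaussian maximal inequality gives $P(\sqrt T\,W>x)\le2e^{-c_0\ell^2x^2}$. Also,
$$\beta_1^2/2\le2ak\le(c\kappa+o(1))\lambda.$$
Since $c\kappa<c'$, the cap can bind only if $\sqrt T\,W$ exceeds a positive constant. Any product of the weights $r(\beta_t)$ is at most $\exp\{T(\beta_1^2+W^2)/\rho\}$, which has a bounded second moment. By Cauchy–Schwarz,
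$$\int|\tilde p_n-p_n|\le Ce^{-c_0\ell^2}.\tag{11}$$

*Moment matching.* Apply (4) with $g=a$ at each date. The product telescopes:
$$\phi_a(\eta)\prod_{t=1}^n\phi_\rho(x_t-\beta_t)\prod_{t=2}^nr(\beta_t)=p_n^0\;\phi_{a\rho}(\eta-ay_{n+1}).$$
Thus $\tilde p_n/p_n^0$ is the expectation over $\xi$ of
$$\frac{\phi_{a\rho}(\sqrt a\,\xi-ay_{n+1})}{\phi_a(\sqrt a\,\xi)}=\frac{e^{-ay_{n+1}^2/(2\rho)}}{\sqrt\rho}\sum_{j\ge0}\frac{(a/\rho)^{j/2}\xi^j}{j!}\,He_j\Big(\frac{y_{n+1}}{\sqrt\rho}\Big).$$
This expectation would equal one if $\xi$ were standard normal. So only terms with $j\ge2k$ contribute to $\tilde p_n/p_n^0-1$, and for these $|E\xi^j-EZ^j|\le(Cj)^{j/2}$.

Let $\|\cdot\|_2$ be the $L^2$ norm when the $x_t$ are i.i.d. standard normal. Then $y_{n+1}\sim N(0,n)$ and $\|He_j(y_{n+1}/\sqrt\rho)\|_2\le(CTj)^{j/2}$. Consequently,
$$\|\tilde p_n/p_n^0-1\|_2\le C\sum_{j\ge2k}(CaT)^{j/2}\le(C/\ell)^k.\tag{12}$$

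*Distance between the models.* The density $p$ of the data on $\{\tau=n\}$ is $p_n-\int p_{n+1}\,dx_{n+1}$, with $p_{T+1}=0$. Define $p^0$ and $\tilde p$ in the same way. On this event, $p^0\ge c_0p_n^0/T$.

Apply the triangle inequality for Hellinger distance through the positive part of $\tilde p$. By (11) and (12),
$$\int(\sqrt p-\sqrt{p^0})^2\le2\int|p-\tilde p|+2\int\frac{(\tilde p-p^0)^2}{p^0}\le CTe^{-c_0\ell^2}+CT^2(C/\ell)^{2k}.$$
The right side is at most $N^{2\gamma-\kappa+o(1)}=o(1/N)$. The total variation distance between the $N$-fold products therefore tends to zero. In particular, the alternative's attrition is eventually below $q$. ∎

### Proof of Theorem 4

(A) Put $a=1-\rho_N$, $g=a/2$, $\sigma^2=1-g$, and $h=q/(4T)$. Let $\beta_1\sim N(0,g)$, the stationary distribution of (3). After observing $x_t$, the firm survives with probability $\min\{1,r_t\}$, where
$$r_t=e^{-h(1+x_t^2)}\frac{\phi_g(\beta_{t+1})}{\phi_{g(1-g)}(\beta_{t+1}+gx_t)}.$$
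Since $\beta_t-gx_t=\beta_{t+1}+gx_t$, identity (4) telescopes again. Without the cap, growth rates and exit have exactly the distribution of a null model with standard normal growth and survival probability $e^{-h(1+x_t^2)}$. That model has attrition at most $2hT=q/2$.

For small $g$,
$$\log r_t\le-h(1+x_t^2)+\frac{\beta_{t+1}^2+2\beta_{t+1}x_t+gx_t^2}{2(1-g)}\le-h+C\beta_{t+1}^2.$$
Each $\beta_t$ is $N(0,g)$ along the continued path. The cap therefore binds with probability at most $Ce^{-c_0/a}$, and the products of weights have bounded second moments. As in (11), the distributions of growth rates and exit differ by at most $Ce^{-c_0/a}$ in total variation. This is $o(1/N)$ if $c$ is small.

It remains to specify the level. Let $\zeta\sim N(0,v)$ be independent of $\beta_1$, and set $\eta=a\zeta$ and $y_1=\zeta-\beta_1/a$. Stationarity then holds. As $v\to\infty$, the total variation distance between the distributions of $(y_1,\beta_1)$ and $(\zeta,\beta_1)$ tends to zero. Choose $v$ to make it $o(1/N)$, and let $y_1\sim N(0,v)$ under the null.

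(B) Use the models of Theorem 3(B), but let $y_1$ be uniform on $\{1,\dots,N^3\}$. Given a list $(\xi_1,\dots,\xi_{N^3})$, set $\eta=ay_1+\sqrt a\,\xi_{y_1}$ in the alternative. Then $\beta_t$, and hence $s_t$, is a function of $(y_1,y_t)$.

Draw the list i.i.d. from the quadrature distribution. With probability at least $1-1/N$, all sampled firms have different $y_1$, so their $\xi$'s are independent. The distribution of the sample, averaged over lists, is thus within $o(1)$ of the null in total variation. By the law of large numbers, the lists with attrition above $q$ have probability $o(1)$. Some remaining list has the asserted power bound. ∎

### Proof of Theorem 5(A)

Put $a=1-\rho_0$, $K=K(\rho_0)$, $h=q/(8T)$, and $\delta_0=c_1h/\sqrt K$, with $c_1\le1/8$ to be chosen. Define
$$v_1=1/T,\qquad k_t=\frac{v_t}{1+v_t},\qquad v_{t+1}=(1-h)k_t.$$
Since $1/v_{t+1}=(1+1/v_t)/(1-h)$, we have $1/(3T)\le v_t\le1/T$ for $t\le T$.

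Let the $e_t$ be independent $N(0,1+v_t)$. Starting from $y_1=m_1=0$, generate the data by
$$y_{t+1}=\rho_0y_t+m_t+e_t,\qquad m_{t+1}=m_t+k_te_t,$$
with survival probabilities
$$\bar s_{t+1}=(1-2h)\exp(-3T\delta_0^2J_t^2/h),\qquad J_t=m_{t+1}-ay_t.$$

The variable $b_t=m_t-ay_t$ satisfies $b_1=0$ and $b_{t+1}=\rho_0b_t+(k_t-a)e_t$. Since $J_t=b_t+k_te_t$, it follows that $EJ_t^2\le C(1/T+a)=CK/T$. Attrition is therefore at most $2hT+CT\delta_0^2K/h$, which is at most $q$ for small $c_1$.

Now fix $|\delta|\le\delta_0$. Lemma 1(A) holds at $(\rho_0+\delta,1+\delta)$ with $\pi_t=N(m_t-\delta y_t,\,v_t-\delta)$. The right side of (2) is normal with variance $w=(v_t-\delta)(1+\delta)/(1+v_t)$, while $\pi_{t+1}$ has variance $w'=v_{t+1}-\delta$. Their means differ by $\delta J_t$. Direct calculation gives
$$w-w'=k_t(h+2\delta-\delta^2/v_t)\in[hk_t/2,\,5hk_t/4],\qquad w'\ge3k_t/4.$$
Since $k_t\ge1/(3T)$, the density of $\pi_{t+1}$ relative to the right side of (2) is at most
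$$\sqrt{w/w'}\,\exp\Big\{\frac{\delta^2J_t^2}{2(w-w')}\Big\}\le\frac1{\bar s_{t+1}}.$$
This verifies Lemma 1(B). ∎

### Proof of Theorem 5(B)

Label the models as in (5), and put $a=1-\rho$ and $K=K(\rho)$. Choose $t\in[T/2,T-1]$ with $p:=P(\tau=t)\le3q/T$. Let $E^*$ denote expectation given $\tau\ge t$. Define
$$\bar u=\frac1t\sum_{j\le t}u_j,\qquad \chi(\omega)=E[e^{-\mathrm i\omega\bar u}\mid y^{t+1},\tau\ge t],\qquad W=g(u_t-\bar u)+\delta x_t.$$

The sum $\eta+\bar u$ is a function of $y^{t+1}$. On the imaginary axis, $|M-M_+|$ and $|M'-M'_+|$ are at most $1-\bar s_{t+1}$. Hence (5) gives
$$E^*\big|\chi((1-g)\omega)\,e^{\mathrm i\omega W+g^2\omega^2/2}-\chi(\omega)\big|\le4p\,e^{g\omega^2/2}.\tag{13}$$
Since $P(\tau\ge t)\ge1/2$, we also have
$$E^*|\chi(\omega)-\chi(\omega')|\le2|\omega-\omega'|/\sqrt t.\tag{14}$$

*The difference in variances.* In the second model, the variance of $\eta'$ given $y^{t+1}$ and $\tau>t$ is at least $g$. It equals the conditional variance of $\bar u'$, so $g\le2/t$.

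Suppose $g>0$, and let $f(\omega)=E^*|\chi(\omega)|$. By (13),
$$f((1-g)\omega)\le e^{-g^2\omega^2/2}f(\omega)+8p\qquad\text{whenever }g\omega^2\le1.$$
Iterate along $\omega_j=(1-g)^jg^{-1/2}$ for $n=\lceil g^{-1}\log(20/\sqrt{gt})\rceil$ steps. Since $gn\ge1$, we have $g^2\sum_{j<n}\omega_j^2\ge(1-e^{-2})/2$. Therefore $f(\omega_n)\le0.81+8pn$.

On the other hand, (14) gives $f(\omega_n)\ge0.9$. Hence $gt\le Cq\log(20/\sqrt{gt})$. Considering $gt\le q$ and $gt>q$ separately, we obtain
$$g\le Cq\log(e/q)/T.\tag{15}$$

*The difference in coefficients.* Take $\omega=\sqrt t/16$. By (13), (14), and $g\le2/t$,
$$E^*\big[|\chi(\omega)|\,|e^{\mathrm i\omega W}-1|\big]\le C(p+g).$$
By (14), $|\chi(\omega)|\ge1/2$ with conditional probability at least $3/4$.

Given $(\eta,y_1)$, the variable $W$ on the continued path is normal with a nonrandom standard deviation $v\le C$. For small $c_0$, the event $|e^{\mathrm i\omega W}-1|<c_0\min(v\sqrt t,1)$ has probability at most $1/8$, and so conditional probability at most $1/4$. Thus $\min(v\sqrt t,1)\le C(p+g)$. As $p+g\le C/t$, the minimum can equal one only for bounded $t$. In all cases, then, $v\sqrt t\le C(p+g)$.

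By (3) and the triangle inequality,
$$v+\frac g{\sqrt t}\ge\Big[(g+\delta)^2+\delta^2a^2\sum_{j=0}^{t-2}\rho^{2j}\Big]^{1/2}.$$
This gives $|g+\delta|\sqrt t\le C(p+g)$. If $aT<8$, use $|\delta|\le g+|g+\delta|$. If $aT\ge8$, then $t-1\ge T/4$ and $a^2\sum_{j=0}^{t-2}\rho^{2j}\ge c_0a$. In both cases,
$$|\delta|\sqrt K\le C(p+g).$$
Together with (15), this is the asserted bound.

Since $K\le5t$, we also have $g\le|\delta|+|g+\delta|\le C(p+g)/\sqrt K$. For large $K$ this forces $g\le p$, which removes the logarithm. Finally, $T|\delta|\le C$, so $K(\rho)$ and $K(\rho')$ differ by a bounded amount. The labeling of the two models therefore affects only the constants. ∎

## References

Ahn, S. C., and G. M. Thomas (2023): "Likelihood-Based Inference for Dynamic Panel Data Models," *Empirical Economics*, 64.

Barbosa, J. D., and M. J. Moreira (2017): "Likelihood Inference and the Role of Initial Conditions for the Dynamic Panel Data Model," arXiv:1702.02231.

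Blundell, R., and S. Bond (1998): "Initial Conditions and Moment Restrictions in Dynamic Panel Data Models," *Journal of Econometrics*, 87.

Bonhomme, S., K. Dano, and B. S. Graham (2026): "Moment Restrictions for Nonlinear Panel Data Models with Feedback," arXiv:2506.12569.

Cai, T. T., and M. G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39.

Chamberlain, G. (1986): "Asymptotic Efficiency in Semi-Parametric Models with Censoring," *Journal of Econometrics*, 32.

Czarnowske, D., and A. Stammann (2026): "Inference for Fixed Effects Estimators when Panels are Unbalanced," arXiv:2607.10246.

Evans, D. S. (1987): "Tests of Alternative Theories of Firm Growth," *Journal of Political Economy*, 95.

Hall, B. H. (1987): "The Relationship between Firm Size and Firm Growth in the US Manufacturing Sector," *Journal of Industrial Economics*, 35.

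Horowitz, J. L., and C. F. Manski (1995): "Identification and Robustness with Contaminated and Corrupted Data," *Econometrica*, 63.

Kruiniger, H. (2013): "Quasi ML Estimation of the Panel AR(1) Model with Arbitrary Initial Conditions," *Journal of Econometrics*, 173.

Kruiniger, H. (2025): "Uniform Quasi ML Based Inference for the Panel AR(1) Model," arXiv:2508.20855.

Kyriazidou, E. (2001): "Estimation of Dynamic Panel Data Sample Selection Models," *Review of Economic Studies*, 68.

Lancaster, T. (2002): "Orthogonal Parameters and Panel Data," *Review of Economic Studies*, 69.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113.

Mansfield, E. (1962): "Entry, Gibrat's Law, Innovation, and the Growth of Firms," *American Economic Review*, 52.

Moreira, M. J. (2009): "A Maximum Likelihood Method for the Incidental Parameter Problem," *Annals of Statistics*, 37.

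Okubo, S. (2026): "Panel Conditioning in Fixed-Effects Models: Identification and Bias Propagation," arXiv:2609.28871.

Robins, J. M., and Y. Ritov (1997): "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16.

Sasaki, Y. (2015): "Heterogeneity and Selection in Dynamic Panel Data," *Journal of Econometrics*, 188.

Wu, Y., and P. Yang (2020): "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *Annals of Statistics*, 48.
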